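# Monotone Learning of Linear Utilities Can Require Exponentially Many Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity asks that a report $a \succ b$ never lower $a$, or raise $b$, relative to any other alternative. Maximum likelihood estimation has this property in the standard random utility models when every alternative has its own free parameter. We study what the axiom costs when utilities are linear in $d$ features. We give an instance, in which every comparison involves one fixed baseline, where any monotone learner needs $e^{\Omega(d)}$ comparisons to predict with probability 51% whether a random alternative is better than the baseline. Without the axiom, $O(d)$ comparisons give 99%. The bound allows nonlinear outputs, randomization, adaptive questions and noiseless answers, and it uses only an ordinal form of the axiom. We then fix $d \ge 2$ and a smooth noise model, and let pairs be drawn from an arbitrary known distribution. In the worst case, the number of comparisons that monotone rules need for root mean squared error $\varepsilon$ lies between $\Omega(\varepsilon^{-d/2-1})$ and $\tilde O(\varepsilon^{-d/2-13})$, whereas unrestricted rules need $\tilde O(\varepsilon^{-2})$.

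## 1 Introduction

One of the conditions that Arrow [1] placed on social welfare functions is that an alternative should not fall behind a rival because it has gained support. Noothigattu, Peters, and Procaccia [15] brought this idea to learning from pairwise comparisons. Their main theorem concerns the maximum likelihood estimator (MLE) of a random utility model with an increasing, differentiable, log-concave link. When a comparison $a \succ b$ is added to the data, the estimate of $a$ rises at least as much as any other, and the estimate of $b$ falls at least as much as any other.

In that theorem each alternative has its own parameter, so nothing is learned about an alternative until it has been compared. When there are many alternatives, one instead describes them by $d$ features and fits a linear utility function. The amount of data needed then depends on $d$ rather than on the number of alternatives [19].

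The linear MLE is not monotone in general [7]. This could be a defect of one estimator, or it could be a conflict between the axiom and generalization itself. We therefore ask:

> *If utilities are linear in $d$ features, how many comparisons does the best monotone algorithm need in order to learn them?*

### 1.1 Why Does the Question Matter?

Several of the systems that motivated the axiomatic study of pairwise comparisons use linear models, including those for autonomous vehicles [14] and food allocation [13]. Reward models for language models also rely on features. Monotonicity would assure the participants in such systems that their answers cannot backfire.

Recent work has tried to recover this assurance. Fageot et al. [8] extend monotonicity to graded comparisons. Fageot et al. [7] ask whether a learner can be monotone and still generalize, and they give conditions on the features under which a win never lowers the winner's own score. Bareilles et al. [3] compare several versions of the axiom. Their *fully pairwise monotonicity* is the winner's half of the axiom in [15]. They prove it for models without features and expect it to fail in practice.

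For Pareto optimality, the linear MLE also fails, but the failure can be repaired by changing the rule [9] or, in an idealized setting, the distribution of the data [11]. One might hope for a similar repair here. None of these papers gives a sample complexity lower bound that applies to all learning algorithms.

### 1.2 Our Results

Our lower bounds use comparisons against a *baseline*. Such data arises when proposals are compared with a status quo, or when items are accepted or rejected against a fixed outside option.

- *Ranking.* On a single-baseline instance, every ordinally monotone procedure needs $e^{\Omega(d)}$ comparisons to beat guessing by a fixed margin (Theorem 3.1).
- *Estimation.* An exponential bound persists when the comparisons are spread over $K$ baselines, with exponent $\Omega((d-K)/K^2)$ (Theorem 4.2). On another instance, monotone procedures need order $m/\varepsilon^2$ comparisons for $m$ alternatives, as if there were no features (Theorem 4.4).
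- *Interpolation.* Suppose there is one baseline, $d$ is fixed, and monotonicity is required only at the baseline. We characterize the minimax risk for every distribution of pairs, up to a logarithmic factor and an additive $O(1/n)$. Its worst case after $n$ comparisons is $\tilde\Theta(n^{-4/(d+2)})$ (Theorem 5.2).
- *Arbitrary designs.* For fixed $d$ and every known distribution of pairs, a fully monotone rule reaches error $\varepsilon$ with $\tilde O(\varepsilon^{-d/2-13})$ comparisons (Theorem 6.1). The exponent is optimal up to an additive 12.

The underlying obstacle is familiar from approximation theory, where positive linear operators have a limited order of accuracy [12]. We show that nonlinearity and adaptivity do not let a monotone learner escape it.

## 2 Model

Let $d \ge 2$, and let the alternatives form a finite subset $\mathcal X$ of the Euclidean unit ball of $\mathbb R^d$. A *dataset* records how often each alternative beat each other one. A *rule* $f$ maps every dataset to a vector in $\mathbb R^{\mathcal X}$. This vector need not be linear in the features.

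For an ordered pair $e=(a,b)$ and $v\in\mathbb R^{\mathcal X}$, write $z_e=a-b$ and $v(e)=v_a-v_b$. Define the closed convex cone
$$C_e=\{v\in\mathbb R^{\mathcal X} : v_a\ge v_x\ge v_b \text{ for all } x\in\mathcal X\}.$$

**Definition 2.1** (Monotonicity [15]). *A rule is monotone if adding a comparison $a\succ b$ to any dataset changes its output by a vector in $C_{(a,b)}$.*

The utility of $x$ is $\langle\theta,x\rangle$ for an unknown weight vector $\theta$. In a comparison of the pair $e$, the first member wins with probability $p_e(\theta)=F(\langle\theta,z_e\rangle)$. Unless stated otherwise, $F:\mathbb R\to(0,1)$ is continuously differentiable and satisfies
$$F'>0,\qquad F(s)+F(-s)=1,\qquad I:=\sup_s \frac{F'(s)^2}{F(s)(1-F(s))}<\infty .$$
The Bradley–Terry and Thurstone–Mosteller models meet these conditions.

A *design* $\mu$ is a distribution over pairs, each taken in one fixed orientation. A sample consists of $n$ independent pairs from $\mu$ with independent outcomes. The *risk* of a rule is
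$$\sup_{\theta\in[-1,1]^d}\ \mathbb E\sum_e\mu_e\big(f(e)-\langle\theta,z_e\rangle\big)^2 ,$$
and the rule has *accuracy* $\varepsilon$ if its risk is at most $\varepsilon^2$. Rules may depend on $\mathcal X$, $F$, $\mu$, $n$ and $\varepsilon$. Let $N(d,\varepsilon)$ be the supremum, over $\mathcal X$ and $\mu$, of the least sample size at which some monotone rule has accuracy $\varepsilon$.

We put $B=2\sqrt d$, which bounds all utility differences for $\theta\in[-1,1]^d$, and $\kappa=\min_{|s|\le B}F'(s)$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $F$.

### 2.1 Baseline Designs

In a *baseline design*, all pairs have the form $(x,o)$ for one alternative $o$. The other alternatives are *challengers*. We isolate the part of the axiom that concerns $o$.

**Definition 2.2.** *A rule is baseline monotone if, for all challengers $x$ and $y$, adding $x\succ o$ weakly increases $f_y-f_o$, and adding $o\succ x$ weakly decreases it.*

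### 2.2 Adaptive Procedures

Our lower bounds also cover learners that choose their questions. Fix a set $E$ of permitted pairs. A *procedure* asks $n$ pairs from $E$, one at a time and possibly with repetition, using the earlier answers and private randomness. It then outputs a vector $f$ from some bounded subset of $\mathbb R^{\mathcal X}$. Its risk is measured against a given design, as above.

For $p\in[0,1]^E$, let $\mathbb E_p$ and $\Pr_p$ refer to a run in which each answer to $e$ independently favors the first member with probability $p_e$.

**Definition 2.3.** *A procedure is monotone on average if increasing $p_e$ changes $\mathbb E_p f$ by a vector in $C_e$. When $E$ consists of pairs $(x,o)$, a procedure is ordinally monotone if $\Pr_p[f_y>f_o]$ is nondecreasing in $p$ for every challenger $y$.*

Both conditions apply to the procedure as a whole, including its choice of questions. For a monotone rule, reversing one answer from $b\succ a$ to $a\succ b$ changes the output by a vector in $C_{(a,b)}-C_{(b,a)}=C_{(a,b)}$. By coupling the answers, a monotone rule applied to a sample from $\mu$ is therefore monotone on average. In the same way, a baseline monotone rule on a baseline design is ordinally monotone.

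## 3 Ranking Against a Baseline

Suppose that $o=0$ and that three challengers satisfy $x=2y-y'$. A linear model fitted to comparisons of $y$ and $y'$ with $o$ will lower $x$ when $y'$ wins. A defeat of the baseline thus helps the baseline against $x$, which monotonicity forbids. In high dimension, almost every prediction calls for an extrapolation of this kind.

Fix $0<\gamma<1/2$, and put $\alpha=\pi\gamma/4$ and $k=d-1$. Let $o=0$, and let the challengers be the unit vectors
$$x=(\sin\alpha,\ u\cos\alpha),\qquad u\in\{\pm k^{-1/2}\}^k .$$
They share one feature and differ in $k$ binary attributes.

**Theorem 3.1.** *Let $F:\mathbb R\to[0,1]$ be any nondecreasing function, and let $\theta$ be standard Gaussian. Run an ordinally monotone procedure that asks $n$ challenger–baseline pairs, and then draw a challenger $x$ uniformly at random. Then*
$$\Pr\big[\,f_x>f_o\iff\langle\theta,x\rangle>0\,\big]\ \le\ \frac12+\frac\gamma2+n\,e^{-(d-1)\gamma^4/6}.$$

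Success probability $\frac12+\gamma$ therefore requires $n\ge\frac\gamma2e^{(d-1)\gamma^4/6}$. Without monotonicity, and for $F$ as in Section 2, $O(d)$ uniformly random questions give success probability $0.99$ on the same instance.

The proof, in Appendix A, compares $x$ with the challenger $\bar x$ whose attributes are all reversed. With high probability, every challenger that the procedure asks about has a nonnegative inner product with $\bar x$. Monotonicity then forces the verdict on $x$ to be positively associated with the utility of $\bar x$. But $\bar x$ is nearly the opposite of $x$.

## 4 Estimating Utilities

For estimation we reduce an arbitrary procedure to a linear one. Give $\theta$ the prior density $\prod_j\cos^2(\pi\theta_j/2)$ on $[-1,1]^d$. Let $N_e$ be the expected number of times that $e$ is asked, so $\sum_eN_e=n$. Define the *influence* of $e$ by
$$W^e=\mathbb E_\theta\Big[F'(\langle\theta,z_e\rangle)\,\frac{\partial\,\mathbb E_pf}{\partial p_e}\Big|_{p=p(\theta)}\Big]\in\mathbb R^{\mathcal X}.$$
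If the procedure is monotone on average, then $W^e\in C_e$.

**Lemma 4.1** (Linearization). *For every procedure and every pair $t$, with $\theta$ drawn from the prior,*
$$\mathbb E\big(f(t)-\langle\theta,z_t\rangle\big)^2\ \ge\ \frac1{\pi^2}\Big\|z_t-\sum_eW^e(t)z_e\Big\|^2+\frac1I\sum_e\frac{W^e(t)^2}{N_e}.$$
*Pairs with $N_e=0$ have $W^e=0$ and are omitted.*

The proof uses the ingredients of the van Trees inequality [10], but keeps the contribution of each pair separate so that its sign can be exploited. Bounding influences by query frequencies is also the idea behind an inequality of O'Donnell and Servedio [16]. The proofs for this section are in Appendix B.

Our first application has $K$ baselines. Write $d=K+k$ with $K,k\ge1$. The baselines $a_1,\dots,a_K$ are the first $K$ standard basis vectors. The challengers are the vectors $(0,u)$ with $u\in\{\pm k^{-1/2}\}^k$. The permitted pairs are all pairs $(x,a_j)$, and $\mu$ is uniform on them.

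**Theorem 4.2.** *On this instance, a procedure that is monotone on average and has accuracy $1/10$ must ask more than $I^{-1}\exp\!\big(k/(72K^2)\big)$ questions.*

An unrestricted rule needs only $O(d\log d)$ comparisons here, with a constant that depends only on $F$ (Appendix C.2). The same proof shows that the violations of monotonicity cannot be confined to a small part of the influence. Write $s_-=\max(-s,0)$.

**Corollary 4.3.** *Let $K=1$. If any procedure has accuracy $1/10$ on this instance with $n>1/I$ questions, then*
$$\sum_t\mu_t\sum_e W^e(t)_-\ \ge\ \Big(\frac12-2\sqrt{\frac{\ln(nI)}{k}}\Big)\sum_t\mu_t\sum_e|W^e(t)| .$$

Thus, when $\log n=o(d)$, nearly half of the total influence points in the wrong direction.

Our second application gives the dependence on $\varepsilon$.

**Theorem 4.4.** *For $0<\varepsilon\le1/36$ there is a baseline design with $m\ge(36\varepsilon)^{-(d-2)/2}$ challengers such that accuracy $\varepsilon$ requires*
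$$n\ \ge\ \frac{m}{16\,I\,\varepsilon^2}.$$
*This holds for every procedure that asks challenger–baseline pairs and is monotone on average, and for every baseline monotone rule.*

Estimating each challenger from its own win frequency takes $Cm/\varepsilon^2$ comparisons. For fixed $d$, the features therefore save a monotone learner at most a constant factor on this instance.

## 5 Interpolation

Lemma 4.1 suggests that a monotone learner must express each new challenger as a nonnegative combination of challengers it has seen. For baseline designs, this describes the achievable risk.

**Definition 5.1.** *The interpolation cost of a baseline design $\mu$ is*
$$\mathcal E_n(\mu)=\sum_t\mu_t\ \min_{w\ge0}\Big\{\Big\|z_t-\sum_ew_ez_e\Big\|^2+\sum_e\frac{w_e^2}{n\mu_e}\Big\},$$
*where the sums range over the support of $\mu$.*

**Theorem 5.2.** *Let $n\ge2$, and let $R_n(\mu)$ be the infimum of the risks of baseline monotone rules. For every baseline design $\mu$,*
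$$c\,\mathcal E_n(\mu)\ \le\ R_n(\mu)\ \le\ C\Big(\mathcal E_n(\mu)\log n+\frac1n\Big).$$
*Taking the supremum over all sets of alternatives and all baseline designs,*
$$c\,n^{-4/(d+2)}\ \le\ \sup R_n(\mu)\ \le\ C\,n^{-4/(d+2)}\log^2n .$$

The rule behind the upper bounds, analyzed in Appendix C, does not need to know $\mu$. It discards a weight vector only when the data shows that this vector overrates some group of challengers. Each challenger then receives its highest utility among the surviving vectors. A win against the baseline can only enlarge the set of survivors, so the rule is baseline monotone. The exponent comes from the number of vertices needed to approximate a convex body [5, 6].

## 6 Arbitrary Designs

We now return to the full axiom and allow any design.

**Theorem 6.1.** *For $d\ge2$ and $0<\varepsilon\le1/36$,*
$$c\,\varepsilon^{-d/2-1}\ \le\ N(d,\varepsilon)\ \le\ C\,\varepsilon^{-d/2-13}\log^4(1/\varepsilon).$$

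The lower bound is Theorem 4.4. By comparison, $C\varepsilon^{-2}\log(1/\varepsilon)$ comparisons suffice for an unrestricted rule on every design (Appendix C.2).

The upper bound is proved in Appendix D. We treat each frequently compared alternative as a baseline and estimate utility differences pair by pair. We reconcile these estimates by least squares, which is monotone for the same reason as the MLE in [15]. A rarely compared alternative receives a bonus for each of its wins, large enough to outweigh the effect of that win on everyone else. This bonus is related to the device of Fageot et al. [7], who give each alternative a private feature.

Our lower bounds need some restriction on which pairs can be asked. If any pair may be chosen, a barycentric spanner [2] restores the parametric rate.

**Proposition 6.2.** *For every $\mathcal X$ with at least two alternatives, there are a design on at most $d$ pairs and a monotone rule such that $\mathbb E(f(t)-\langle\theta,z_t\rangle)^2\le d^3/(\kappa^2n)$ for every pair $t$ of alternatives and every $\theta\in[-1,1]^d$.*

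## 7 Discussion

In models without features, monotonicity comes with the standard estimator. With features, it can remove nearly all the benefit of the model, whichever algorithm is used. The harm depends on how the data is collected. Comparisons against a few baselines can make the axiom exponentially expensive, while a suitable choice of $d$ pairs preserves the rate $1/n$. A designer who wants to promise monotonicity should therefore take it into account when choosing the questions.

The results have limits. The exponents in Theorem 6.1 differ by 12. The rule in that theorem uses knowledge of the design, and we make no claim that it is computationally efficient. The lower bounds concern the position of an alternative relative to others, so they do not apply to the weaker requirement in [7] that a winner's own score should not fall. Finding the exact worst-case exponent, and attaining it without knowing the design, remain open.

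## A Proof of Theorem 3.1

Fix a challenger $x=(\sin\alpha,u\cos\alpha)$ and let $\bar x=(\sin\alpha,-u\cos\alpha)$. Call a challenger $y=(\sin\alpha,u'\cos\alpha)$ *close* to $x$ if $\langle u,u'\rangle>\tan^2\alpha$. If $y$ is not close, then
$$\langle\bar x,y\rangle=\sin^2\alpha-\langle u,u'\rangle\cos^2\alpha\ge0 .$$
Let $\mathcal A_x$ be the event that the procedure asks about a close challenger. Put $\xi=\langle\theta,\bar x\rangle$ and $\phi(\theta)=\Pr_{p(\theta)}[f_x>f_o]$.

Suppose $\xi<0$, and reflect $\theta$ to $\theta'=\theta-2\xi\bar x$. Every $y$ that is not close satisfies $\langle\theta',y\rangle\ge\langle\theta,y\rangle$. Let $\tilde p$ agree with $p(\theta')$ on close challengers and with $p(\theta)$ on the others. Then $\tilde p\le p(\theta')$, so ordinal monotonicity gives $\Pr_{\tilde p}[f_x>f_o]\le\phi(\theta')$. The runs under $p(\theta)$ and $\tilde p$ can be coupled to coincide until a close challenger is asked about. Hence
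$$\phi(\theta)-\phi(\theta')\le\Pr\nolimits_{p(\theta)}[\mathcal A_x].$$
The reflection preserves the Gaussian distribution and changes the sign of $\xi$. Therefore
$$\Pr[f_x>f_o\iff\xi<0]=\frac12+\mathbb E\big[(\phi(\theta)-\phi(\theta'))\mathbf 1\{\xi<0\}\big]\le\frac12+\Pr[\mathcal A_x].$$

The angle between $x$ and $-\bar x$ is $2\alpha$. So the events $\{\xi<0\}$ and $\{\langle\theta,x\rangle>0\}$ differ with probability $2\alpha/\pi=\gamma/2$.

Finally, let $x$ be uniform and independent of the run. By Hoeffding's inequality, each of the $n$ challengers asked about is close to $x$ with probability at most $e^{-k\tan^4\alpha/2}\le e^{-k\gamma^4/6}$. A union bound completes the proof. □

**The unrestricted benchmark.** Ask uniformly random challengers, and choose a homogeneous halfspace that misclassifies the fewest answers. Its expected excess classification error is $O(\sqrt{d/n})$, because the class has VC dimension at most $d$ [17, Theorem 6.8]. The optimal classifier is the sign of $\langle\theta,x\rangle$, and a wrong sign at $x$ adds $|2F(\langle\theta,x\rangle)-1|$ to the error. Since $\langle\theta,x\rangle$ is standard Gaussian, for every $s>0$ the probability of a wrong sign is at most
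$$s+\frac{O(\sqrt{d/n})}{2F(s)-1}.$$
Take $s=0.005$ and let $n$ be a sufficiently large multiple of $d$.

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Fix $\theta$ and put $p=p(\theta)$. Let $e_i$ be the $i$th question, and let $Y_i\in\{0,1\}$ indicate a win of its first member. Define
$$S_e=\sum_{i=1}^n\mathbf 1\{e_i=e\}(Y_i-p_e).$$
The summands are martingale differences. So the variables $S_e$ are centered and pairwise orthogonal, with $\mathbb E_pS_e^2=p_e(1-p_e)N_e(\theta)$. Here $N_e(\theta)$ is the expected number of times $e$ is asked, given $\theta$.

The probability of a transcript is $\prod_ip_{e_i}^{Y_i}(1-p_{e_i})^{1-Y_i}$ times a factor that does not depend on $p$. The distribution of the output given the transcript does not depend on $p$ either. Differentiating,
$$\frac{\partial\,\mathbb E_pf}{\partial p_e}=\frac{\mathbb E_p[fS_e]}{p_e(1-p_e)} .$$
Let $W^e_\theta$ be this vector multiplied by $F'(\langle\theta,z_e\rangle)$. It vanishes if $e$ is never asked. By Bessel's inequality and the definition of $I$,
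$$\operatorname{Var}_pf(t)\ \ge\ \sum_e\frac{\mathbb E_p[f(t)S_e]^2}{\mathbb E_pS_e^2}\ \ge\ \frac1I\sum_e\frac{W_\theta^e(t)^2}{N_e(\theta)} .$$
By Cauchy–Schwarz, the prior average of the right side is at least $I^{-1}\sum_eW^e(t)^2/N_e$.

Next consider the bias $b(\theta)=\mathbb E_{p(\theta)}f(t)-\langle\theta,z_t\rangle$. By the chain rule,
$$\mathbb E_\theta\nabla b=\sum_eW^e(t)z_e-z_t .$$
The prior density vanishes on the boundary of the cube, so integration by parts gives $\mathbb E_\theta\,\partial_jb=\pi\,\mathbb E_\theta[b(\theta)\tan(\pi\theta_j/2)]$. The functions $\tan(\pi\theta_j/2)$ are orthonormal under the prior. Hence $\|\mathbb E_\theta\nabla b\|^2\le\pi^2\,\mathbb E_\theta b^2$. Adding the squared bias and the variance proves the lemma. □

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

Consider any procedure with accuracy $1/10$. Let $t=(x,a_i)$ be drawn from $\mu$, and put
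$$r_t=z_t-\sum_eW^e(t)z_e,\qquad A=\mathbb E_t\sum_e|W^e(t)| .$$
Lemma 4.1 gives
$$\mathbb E_t\|r_t\|\le\frac{\pi}{10}<\frac13,\qquad \mathbb E_t\sum_e\frac{W^e(t)^2}{N_e}\le\frac I{100}. \tag{1}$$

*Accuracy forces $A$ to be large.* Since $\langle x,z_t\rangle=1$ and $\|x\|=1$, we have $\mathbb E_t\sum_eW^e(t)\langle x,z_e\rangle\ge2/3$. Let $\rho>0$. For fixed $e$, we always have $|\langle x,z_e\rangle|\le1$, and Hoeffding's inequality gives $\Pr_x[|\langle x,z_e\rangle|>\rho]\le2e^{-k\rho^2/2}$. Split the sum according to whether $|\langle x,z_e\rangle|\le\rho$, and apply Cauchy–Schwarz and (1) to the remaining terms. This yields
$$\frac23\le\rho A+\Big(\frac I{100}\cdot2n\,e^{-k\rho^2/2}\Big)^{1/2}.$$
As $2/3-\sqrt2/10>1/2$, we conclude that
$$nI\le e^{k\rho^2/2}\quad\Longrightarrow\quad\rho A>\tfrac12 . \tag{2}$$

*Monotonicity forces $A$ to be small.* Let $E_j$ be the set of permitted pairs containing $a_j$. Reading off the $j$th coordinate of $r_t$ gives
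$$\sum_{e\in E_j}W^e(t)=\mathbf 1\{i=j\}+(r_t)_j . \tag{3}$$
Suppose the procedure is monotone on average, and let $e\in E_j$. Then $W^e$ attains its minimum at $a_j$, so
$$|W^e(t)|\le(W^e_x-W^e_{a_j})+(W^e_{a_i}-W^e_{a_j})=2W^e(x,a_j)-W^e(t).$$
Sum over $e$, and apply (3) to both $(x,a_j)$ and $t$:
$$\sum_e|W^e(t)|\le\sum_{j=1}^K\big(2+2\|r_{(x,a_j)}\|+\|r_t\|\big).$$
Averaging over $t$ and using (1) gives $A\le3K$. For $\rho=1/(6K)$ the conclusion of (2) is false, so $nI>e^{k/(72K^2)}$. This proves Theorem 4.2.

For Corollary 4.3, take $\rho=\sqrt{2\ln(nI)/k}$. By (1), (3) and (2),
$$\mathbb E_t\sum_eW^e(t)\le\frac43\le\frac83\rho A .$$
Since $s_-=(|s|-s)/2$, we obtain $\mathbb E_t\sum_eW^e(t)_-\ge(\frac12-\frac43\rho)A$. It remains to note that $\frac43\sqrt2<2$. □

### B.3 Proof of Theorem 4.4

Put $h=6\sqrt\varepsilon\le1$. A maximal $h$-separated subset of the unit ball of $\mathbb R^{d-2}$ has at least $h^{-(d-2)}$ points, because the balls of radius $h$ around its points cover the unit ball. Lift these points to the upper hemisphere. This gives a set $U$ of $m\ge h^{-(d-2)}$ unit vectors in $\mathbb R^{d-1}$ with $\langle u,u'\rangle\le1-h^2/2$ for distinct $u,u'\in U$. For $d=2$, take $U=\{1\}$.

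Let $o=0$, let the challengers be $(1,u)/\sqrt2$ for $u\in U$, and let $\mu$ be uniform. Under either monotonicity hypothesis, $W^e(t)\ge0$ for all challenger–baseline pairs $e$ and $t$.

At least half of these pairs satisfy $N_t\le2n/m$. Fix such a pair $t$, with challenger $(1,u)/\sqrt2$, and put $s=W^t(t)$. If $s>1/2$, the second term in Lemma 4.1 is at least $m/(8nI)$.

If $s\le1/2$, let $v=(h^2/2-1,\,u)/\sqrt2$. Then $\|v\|\le1$ and $\langle v,z_t\rangle=h^2/4$, while $\langle v,z_e\rangle\le0$ for $e\ne t$. Hence
$$\Big\|z_t-\sum_eW^e(t)z_e\Big\|\ge(1-s)\frac{h^2}4\ge\frac{h^2}8 .$$

Averaging over $t$, the risk is at least
$$\min\Big\{\frac{h^4}{128\pi^2},\ \frac m{16nI}\Big\}.$$
The first entry exceeds $\varepsilon^2$, since $36^2>128\pi^2$. So accuracy $\varepsilon$ requires the second entry to be at most $\varepsilon^2$. □

## C Proof of Theorem 5.2

We work in slightly greater generality, for use in Appendix D. Let $E'$ be a set of oriented pairs. Each of $n\ge2$ independent draws yields a comparison of $e\in E'$ with probability $\nu_e$, and yields nothing with probability $1-|\nu|$, where $|\nu|=\sum_e\nu_e$. Denote the true weights by $\theta^*\in[-1,1]^d$.

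### C.1 One-Sided Tests

The following construction is a one-sided version of estimation by pairwise tests on a net [4].

Since $F'\le\sqrt I/2$, there is a grid $\mathcal N\subset[-1,1]^d$ with the following property. Every $\theta^*$ has a grid point $\theta^\circ$ for which both $|\langle\theta^\circ-\theta^*,z_e\rangle|$ and $|p_e(\theta^\circ)-p_e(\theta^*)|$ are at most $1/n$ for all pairs $e$. We can take $\ln|\mathcal N|=O(d\log(dn))$, with a constant depending only on $F$. Put
$$\Lambda=\ln(n|\mathcal N|),\qquad\tau=\frac{12+6\Lambda}n .$$

For $\theta,\theta'\in\mathcal N$, define
$$T(\theta,\theta')=\sum\big(p_e(\theta)-p_e(\theta')\big)_+\Big(\frac{p_e(\theta)+p_e(\theta')}2-Y\Big).$$
The sum is over the observed comparisons of pairs $e\in E'$, and $Y$ indicates a win of the first member. Say that $\theta$ *survives* if $T(\theta,\theta')\le1+\Lambda/2$ for all $\theta'\in\mathcal N$.

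A comparison with $Y=1$ contributes a nonpositive term to every $T(\theta,\theta')$, so adding it can only enlarge the set of survivors. Adding one with $Y=0$ can only shrink that set.

**Lemma C.1.** *With probability at least $1-2/n$, the point $\theta^\circ$ survives, and every survivor $\theta$ satisfies $\sum_e\nu_e(p_e(\theta)-p_e(\theta^\circ))_+^2\le\tau$.*

*Proof.* Let $D_e=(p_e(\theta)-p_e(\theta'))_+$, and let $Z$ be the contribution of one draw to $T(\theta,\theta')$. Given that the draw is the pair $e$, the variable $Z$ ranges over an interval of length $D_e$. Hoeffding's lemma gives
$$\mathbb E[\exp(\pm2Z)\mid e]\le\exp\big(\pm2\,\mathbb E[Z\mid e]+D_e^2/2\big).$$

If $\theta=\theta^\circ$, then $\mathbb E[Z\mid e]\le-D_e^2/2+1/n$. So $\mathbb E\exp(2T)\le\exp(2)$, and Markov's inequality gives $\Pr[T>1+\Lambda/2]\le\exp(-\Lambda)$.

If $\theta'=\theta^\circ$, then $\mathbb E[Z\mid e]\ge D_e^2/2-1/n$. Using $\exp(-s/2)\le1-s/3$ on $[0,1]$, we get
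$$\mathbb E\exp(-2T)\le\exp\Big(2-\frac n3\sum_e\nu_eD_e^2\Big).$$
When $\sum_e\nu_eD_e^2>\tau$, it follows that $\Pr[T\le1+\Lambda/2]\le\exp(4+\Lambda-n\tau/3)=\exp(-\Lambda)$.

A union bound over $\mathcal N$ in each case finishes the proof. □

### C.2 The Unrestricted Benchmark

Run the tests twice, the second time with all orientations reversed. Let $\hat\theta$ be the first grid point, in a fixed order, that survives both times, or $0$ if there is none. With probability at least $1-4/n$,
$$\sum_e\nu_e\big(p_e(\hat\theta)-p_e(\theta^\circ)\big)^2\le2\tau. \tag{4}$$
Since $F'\ge\kappa$ on $[-B,B]$, this gives
$$\mathbb E\sum_e\nu_e\langle\hat\theta-\theta^*,z_e\rangle^2\le\frac{C\log n}n . \tag{5}$$

On the instance of Theorem 4.2 we can track the dependence on $d$. Condition on the data and on the baseline of a test pair $t$, and let $X=\langle\hat\theta-\theta^\circ,z_t\rangle$. As $X$ is an affine function of independent signs, $\mathbb EX^4\le3(\mathbb EX^2)^2$.

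Both $\langle\hat\theta,z_t\rangle$ and $\langle\theta^\circ,z_t\rangle$ have second moment at most 2. So the event that one of them leaves $[-7,7]$ has probability at most $4/49$. By Cauchy–Schwarz, this event carries at most a fraction $2\sqrt3/7<1/2$ of $\mathbb EX^2$.

Averaging over baselines, (4) now implies $\mathbb EX^2\le4\tau/\min_{|s|\le7}F'(s)^2$. When (4) fails, the mean squared error is at most 8. The risk is therefore $O(d\log(dn)/n)$, with a constant depending only on $F$.

### C.3 The Monotone Estimates

Let $\hat\delta_e$ be the maximum of $\langle\theta,z_e\rangle$ over the survivors of the one-sided tests, or $-B$ if there are none. All these estimates weakly rise when a comparison with $Y=1$ is added, and weakly fall when one with $Y=0$ is added. Define
$$V=\Big\{v\in[-2,2]^d:\sum_e\nu_e\langle v,z_e\rangle_+^2\le\frac{\tau}{\kappa^2}\Big\},\qquad H_e=\max_{v\in V}\langle v,z_e\rangle\ge0 .$$
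On the event of Lemma C.1, every survivor $\theta$ has $\theta-\theta^\circ\in V$. Thus $0\le\hat\delta_e-\langle\theta^\circ,z_e\rangle\le H_e$, and consequently
$$\mathbb E\sum_e\nu_e\big(\hat\delta_e-\langle\theta^*,z_e\rangle\big)^2\le2\sum_e\nu_eH_e^2+\frac{C|\nu|}n. \tag{6}$$

**Lemma C.2.** *For $n^{-1/2}\le\eta\le1$, the left side of (6) is at most*
$$C\Big(|\nu|\eta^2+\frac{\eta^{-(d-2)/2}\log^2n}n\Big).$$

*Proof.* We use the theorem of Bronshtein and Ivanov [5]: a compact convex subset of the unit ball of $\mathbb R^q$ is within Hausdorff distance $\eta$ of a polytope with $O_q(\eta^{-(q-1)/2})$ vertices. For $q=1$ this is trivial. Move the vertices onto the set, apply Carathéodory's theorem to each, and rescale. It follows that every compact $S\subset[-1,1]^q$ has a subset of size $O_q(\eta^{-(q-1)/2})$ whose convex hull is within distance $\eta$ of every point of $S$.

Vectors $v\in V$ with $\|v\|_\infty\le\eta$ satisfy $\langle v,z_e\rangle\le B\eta$. Cover the remaining vectors by $C\log n$ compact classes. A class is specified by a dyadic number $s\le2$ with $s/2\le\|v\|_\infty\le s$, and by a facet of the cube $[-1,1]^d$ that contains $\bar v=v/\|v\|_\infty$.

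In each class, apply the preceding fact with $q=d-1$ to the vectors $\bar v$. This selects at most $C\eta^{-(d-2)/2}$ members $v_j$ of the class. Since $\|z_e\|\le2$, every $v$ in the class satisfies
$$\langle v,z_e\rangle\le s\Big(\max_j\langle\bar v_j,z_e\rangle_++2\eta\Big)\le2\max_j\langle v_j,z_e\rangle_++4\eta .$$

Let $V_0\subset V$ be the set of all selected vectors. Then
$$H_e^2\le8\sum_{v\in V_0}\langle v,z_e\rangle_+^2+C\eta^2 .$$
By the definition of $V$, it follows that $\sum_e\nu_eH_e^2\le8|V_0|\tau/\kappa^2+C|\nu|\eta^2$. Substitute this in (6), using $|V_0|\le C\eta^{-(d-2)/2}\log n$ and $\tau\le C\log n/n$. □

### C.4 Completing the Proof

For a baseline monotone rule, $N_e=n\mu_e$ and $W^e(t)\ge0$. Lemma 4.1 therefore gives $R_n(\mu)\ge\min(\pi^{-2},I^{-1})\,\mathcal E_n(\mu)$. The worst-case lower bound follows from Theorem 4.4, with $\varepsilon$ a sufficiently small multiple of $n^{-2/(d+2)}$.

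For the upper bounds, let $E'$ consist of all challenger–baseline pairs and take $\nu=\mu$. Set $f_o=0$ and $f_x=\hat\delta_{(x,o)}$. This rule is baseline monotone. Lemma C.2 with $\eta=n^{-2/(d+2)}$ gives the worst-case bound.

For the bound in terms of $\mathcal E_n$, take any $v\in V$ and $w\ge0$. By Cauchy–Schwarz,
$$\begin{aligned}\langle v,z_t\rangle&\le\Big\langle v,\,z_t-\sum_ew_ez_e\Big\rangle+\sum_ew_e\langle v,z_e\rangle_+\\&\le B\Big\|z_t-\sum_ew_ez_e\Big\|+\frac{\sqrt{n\tau}}\kappa\Big(\sum_e\frac{w_e^2}{n\mu_e}\Big)^{1/2}.\end{aligned}$$
Maximize over $v$, minimize over $w$, and use $n\tau\le C\log n$. We obtain $\sum_t\mu_tH_t^2\le C\,\mathcal E_n(\mu)\log n$, and (6) completes the proof. □

## D Proofs for Section 6

### D.1 Two Lemmas

Suppose the pair $e$ has been compared $j$ times and its first member has won $w$ times. Its *frequency estimate* is $F^{-1}((w+1)/(j+2))$, truncated to $[-B,B]$. This estimate weakly rises with a win and weakly falls with a loss.

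**Lemma D.1.** *For $\theta\in[-1,1]^d$, the frequency estimate of $\langle\theta,z_e\rangle$ has mean squared error at most $1/(\kappa^2n\mu_e)$.*

*Proof.* Given $j$, the mean squared error of $(w+1)/(j+2)$ as an estimate of $p_e$ is at most $(j/4+1)/(j+2)^2\le1/(j+1)$. Since $j$ is binomial, $\mathbb E[1/(j+1)]\le1/(n\mu_e)$. Finally, the truncated inverse of $F$ is $1/\kappa$-Lipschitz. □

Given $\zeta>0$ and numbers $\delta_e$ for the pairs in the support of $\mu$, let $g$ minimize
$$Q(g)=\sum_e\mu_e\big(g(e)-\delta_e\big)^2+\zeta\sum_{x,y\in\mathcal X}(g_x-g_y)^2\quad\text{subject to}\quad|g_x-g_y|\le B\ \text{ for all }x,y. \tag{7}$$
The minimizer is unique up to adding a constant, which affects neither monotonicity nor risk. The next lemma is an analogue of Theorem 4.2 in [15]. Its proof is the standard lattice argument of Topkis [18].

**Lemma D.2.** *Orient all pairs containing $a$ as $(a,x)$. If their values $\delta_e$ weakly increase and the other values stay fixed, then $g_a-g_x$ weakly increases for every $x$.*

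*Proof.* Normalize by $g_a=0$. Let $Q,Q'$ be the old and new objectives, with minimizers $g,g'$. The feasible set is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. Since $Q$ is a sum of convex functions of coordinate differences,
$$Q(g\wedge g')+Q(g\vee g')\le Q(g)+Q(g').$$
As $Q(g\vee g')\ge Q(g)$, we get $Q(g\wedge g')\le Q(g')$.

Up to a constant, $Q'-Q$ equals $2\sum_{e=(a,x)}\mu_e(\delta_e'-\delta_e)g_x$, which is nondecreasing in $g$. Hence $Q'(g\wedge g')\le Q'(g')$. By uniqueness, $g'=g\wedge g'\le g$. □

### D.2 Proof of Theorem 6.1

It suffices to construct a monotone rule with risk at most $C\varepsilon^2$ and then rescale $\varepsilon$. Choose $n\ge3$ with
$$\varepsilon^{-d/2-13}\ln^4n\ \le\ n\ \le\ C\varepsilon^{-d/2-13}\log^4(1/\varepsilon).$$
Set
$$n_0=\frac{\ln n}{\varepsilon^2},\qquad M=\frac{n_0}{\varepsilon^2},\qquad n_1=M\varepsilon^{-(d+2)/2}\ln^2n,\qquad r=\frac{\varepsilon^2}{Mn_1}.$$
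Then $n_0,n_1\le n$, $M^2\le1/r$ and $1/(rn)\le\varepsilon^2$.

Let $\mu_x$ be the probability that a random pair contains $x$, so that $\sum_x\mu_x=2$. Call $x$ *popular* if $\mu_x\ge2/M$. There are at most $M$ popular alternatives. Partition the support of $\mu$ as follows.

- $E_0$ contains the pairs with no popular member.
- For each popular $a$, the set $E_a$ contains the pairs $e=(x,a)$ with $x$ unpopular and $\mu_e<r$.
- $E_*$ contains the remaining pairs. Each has two popular members or has $\mu_e\ge r$, so $|E_*|\le M^2+1/r\le2/r$.

**The rule.** Given a dataset, perform these steps.

1. Independently keep each comparison in $E_0$ with probability $n_0/n$, and each comparison in a set $E_a$ with probability $n_1/n$. Keep all comparisons in $E_*$. Discard everything else.
2. Compute an estimate $\delta_e$ for each pair. On $E_*$, use the frequency estimate. On $E_a$, use $\hat\delta_e$ from Appendix C.3 with $E'=E_a$. On $E_0$, use $\langle\hat\theta,z_e\rangle$ from Appendix C.2 with $E'=E_0$.
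3. Let $g$ solve (7) with $\zeta=\varepsilon^2/(B|\mathcal X|)^2$, normalized to have sum zero.
4. For unpopular $x$, let $s_x$ be its wins minus its losses among the kept comparisons outside $E_*$. For popular $x$, let $s_x=0$. Put $\tilde f=g+2Bs$.

The output $f$ is the expectation of $\tilde f$ over the coins in Step 1.

**Monotonicity.** Add a comparison $a\succ b$, and use the same coins for the old comparisons. If the new comparison is discarded, nothing changes. Since $C_{(a,b)}$ is convex, it suffices to treat the case where it is kept. Write $\Delta$ for the resulting changes. The constraint in (7) gives $|\Delta g_x-\Delta g_y|\le2B$ for all $x,y$. Also, $\Delta s_x\le0$ for every $x\ne a$.

If $a$ is unpopular and the pair is not in $E_*$, then $\Delta s_a=1$. For every $x\ne a$,
$$\Delta\tilde f_a=\Delta g_a+2B\ge\Delta g_x\ge\Delta\tilde f_x .$$
Otherwise, the pair lies in $E_*$, or $a$ is popular and the pair lies in $E_a$. In both cases, only estimates of pairs containing $a$ change, and they move in favor of $a$. Lemma D.2 gives
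$$\Delta\tilde f_a=\Delta g_a\ge\Delta g_x\ge\Delta\tilde f_x .$$
The same two cases for the loser, with all inequalities reversed, give $\Delta\tilde f_b\le\Delta\tilde f_x$. Hence $f$ is monotone.

**Risk.** By Jensen's inequality, it suffices to bound the risk of $\tilde f$. We first bound the contribution of each class of pairs to
$$J=\mathbb E\sum_e\mu_e\big(\delta_e-\langle\theta^*,z_e\rangle\big)^2 .$$

- By Lemma D.1, the class $E_*$ contributes at most $|E_*|/(\kappa^2n)\le2\varepsilon^2/\kappa^2$.
- On $E_0$, apply (5) with $\nu_e=(n_0/n)\mu_e$ and divide by $n_0/n$. The contribution is at most $C\ln n/n_0=C\varepsilon^2$.
- On $E_a$, apply Lemma C.2 with $\nu_e=(n_1/n)\mu_e$ and $\eta=\varepsilon$, and divide by $n_1/n$. The contribution is at most $C\varepsilon^2(\mu(E_a)+1/M)$. Summing over the popular alternatives gives $C\varepsilon^2$.

Thus $J\le C\varepsilon^2$. The true utilities are feasible in (7), and the second term of $Q$ is at most $\varepsilon^2$ there. By optimality of $g$,
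$$\mathbb E\sum_e\mu_e\big(g(e)-\delta_e\big)^2\le J+\varepsilon^2 .$$
The mean squared error of $g$ is therefore at most $4J+2\varepsilon^2$.

It remains to bound the bonus. For unpopular $x$, the number of comparisons counted in $s_x$ is binomial, with mean at most
$$n_0\cdot\frac2M+n_1\cdot Mr=3\varepsilon^2\le1 .$$
Hence $\mathbb Es_x^2\le6\varepsilon^2$, and
$$\mathbb E\sum_e\mu_es(e)^2\le2\sum_x\mu_x\,\mathbb Es_x^2\le24\varepsilon^2 .$$
So $\tilde f=g+2Bs$ has risk at most $C\varepsilon^2$. □

### D.3 Proof of Proposition 6.2

Let $q\le d$ be the dimension of the span of the vectors $z_e$. Within this span, choose pairs $e_1,\dots,e_q$ that maximize $|\det(z_{e_1},\dots,z_{e_q})|$, and let $v_1,\dots,v_q$ be the dual basis. By Cramer's rule and maximality,
$$|\langle v_i,z_t\rangle|\le1=\langle v_i,z_{e_i}\rangle\qquad\text{for every pair }t .$$
So $\langle v_i,x\rangle$ is maximized over $\mathcal X$ at the first member of $e_i$ and minimized at the second. That is, the vector $(\langle v_i,x\rangle)_{x\in\mathcal X}$ lies in $C_{e_i}$.

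Sample uniformly from these pairs, let $\delta_i$ be the frequency estimate for $e_i$, and output $f_x=\sum_i\delta_i\langle v_i,x\rangle$. This rule is monotone. Its error on any pair is at most $\sum_i|\delta_i-\langle\theta,z_{e_i}\rangle|$. By Cauchy–Schwarz and Lemma D.1, the expected square of this sum is at most $q^3/(\kappa^2n)$. □
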